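# Minimax Exponents for Multi-Objective Causal Optimization with Smooth Noisy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective causal Bayesian optimization (MO-CBO) seeks the Pareto front of a causal system with as few interventions as possible. We determine its minimax rate, up to logarithmic factors, for every fixed acyclic causal graph, hidden confounders included. We assume that variables take values in $[0,1]$, that treatments can be set anywhere in this interval, and that the mechanisms have conditional densities in a sufficiently large Hölder ball of order $\beta\ge1$. With $n$ exact evaluations and $N$ reported interventions, the optimal error is of order $n^{-\beta/d}+N^{-1/h}$ in hypervolume and $n^{-\beta/d}+N^{-1/r}$ in the additive $\epsilon$-indicator. Here $d$ counts the intervened parents of a single mechanism. The numbers $h$ and $r$ count the edges of the largest *tree* and the largest *forest* on the targets, where each intervened variable may join one pair of targets that it affects. All three are maximized over the intervention sets that survive a graphical pruning step. The two criteria can be far apart: there are graphs with $2k$ targets for which $h=3$ and $r=k+1$. The rates are attained by observing only the targets, on a fixed sparse grid.

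## 1 Introduction

A clinician or an engineer who intervenes on a system usually cares about several outcomes, and every experiment has a price. Bhatija et al. (2025) formalized this situation as MO-CBO. Given a causal graph, the task is to find the best attainable trade-offs between the expected outcomes, called the causal Pareto front. Their method solves one local problem per intervention set and allocates effort by relative hypervolume improvement. Their experiments suggest that causal structure saves interventions. This raises a basic question: *how many interventions does a given graph require?*

General theory predicts two curses of dimensionality. Optimizing a $\beta$-smooth black box in $k$ variables leaves an error of order $n^{-\beta/k}$ after $n$ evaluations. Representing a front in $m$ objectives by $N$ points leaves an error of order $N^{-1/(m-1)}$. We find the quantities that replace $k$ and $m-1$ for every graph, in models with bounded variables and smooth conditional densities (Definition 2.1). The contributions are as follows:

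1. We prove upper and lower bounds that match up to logarithmic factors. They cover the hypervolume gap and the $\epsilon$-indicator, with exact or sampled feedback (Theorem 4.3).
2. We show that the hypervolume exponent is the size $h$ of a largest *trade-off tree*. It can stay bounded while the dimension of the front, which is governed by *trade-off forests*, grows without bound. The main step is a volume inequality for arbitrary Lipschitz objectives with a given dependence pattern (Theorem 4.8).
3. We show that the cost of learning is governed by the number of intervened parents of a single mechanism. This holds under hidden confounding and without observing any mediator.
4. We prove that greedy relative hypervolume improvement, applied to sparse-grid surrogates, attains the optimal hypervolume exponent whenever $h\ge1$.

### 1.1 Related Work

Causal Bayesian optimization was introduced by Aglietti et al. (2020) and builds on the search space reduction of Lee and Bareinboim (2018). Bhatija et al. (2025) proposed the multi-objective version, without a convergence rate. Elahi et al. (2026) showed that its graphical criterion admits superfluous sets. They corrected it for randomized policies and proved regret bounds for discrete treatments. The regret bounds of Sussex et al. (2023) and of Zhang and Lu (2026) concern one objective, independent noise terms and observation of every node. We know of no earlier matching bounds for MO-CBO.

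Outside the causal setting, Papadimitriou and Yannakakis (2000) gave the grid argument behind $\epsilon$-Pareto sets of size $O(\epsilon^{-(m-1)})$. Golovin and Zhang (2020) and Zhang (2024) bounded hypervolume regret, and the latter proved the lower bound $\Omega(N^{-1/(m-1)})$. Marescaux and Auger (2021) proved convergence rates for incremental hypervolume maximization with two objectives. None of these results uses the pattern of dependence between variables and objectives.

Several of our tools are classical. The forest number is the rank of the hypergraphic matroid (Lorea, 1975; Frank et al., 2003), and we use a theorem of Lovász (1970) about it. Our shallow region is modelled on the wet part of a convex body (Bárány and Larman, 1988). Sparse grids are due to Smolyak (1963), and we use a polynomial version in the manner of Barthelmann et al. (2000). In-degree exponents are known for compositional regression in mean square (Schmidt-Hieber, 2020). Our lower bounds combine the usual hidden-bump argument (Bull, 2011; Scarlett et al., 2017) with consistency checks inspired by Lee and Bareinboim (2018).

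## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)$, and $|\boldsymbol\ell|$ is the sum of the entries of a multi-index. Vector inequalities are coordinatewise, and logarithms have base 2. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the graph and on the parameters $\beta,L$ defined below.

### 2.1 Quality of a Pareto front approximation

All objectives are minimized. For a compact set $A\subseteq[0,1]^m$, let

$$A^\uparrow=\{\mathbf y\in[0,2]^m:\ \mathbf y\ge\mathbf a\text{ for some }\mathbf a\in A\}.$$

The *hypervolume* of $A$ is $\mathcal H(A)=\operatorname{vol}(A^\uparrow)$. For a finite non-empty $B\subseteq A$, the *hypervolume gap* and the *additive $\epsilon$-indicator* are

$$\operatorname{gap}(A,B)=\mathcal H(A)-\mathcal H(B),\qquad \operatorname{eps}(A,B)=\max_{\mathbf a\in A}\min_{\mathbf b\in B}\max_i\,(b_i-a_i).$$

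Both depend on $A$ only through its Pareto front. For $s\ge0$ we have

$$\operatorname{vol}\{\mathbf y\in A^\uparrow:\ \mathbf y-s\mathbf 1\notin A^\uparrow\}\le m2^{m-1}s.\tag{1}$$

To see this, lower the coordinates of $\mathbf y$ by $s$, one at a time. At some step $j$ the point leaves $A^\uparrow$. Given the other coordinates, this confines $y_j$ to an interval of length $s$. In particular, (1) gives $\operatorname{gap}\le m2^{m-1}\operatorname{eps}$.

### 2.2 Causality

**Structural causal models.** The graph $\mathcal G$ is directed and acyclic, with endogenous vertices $\mathbf V$ and independent exogenous roots $\mathbf U$. Each $V\in\mathbf V$ has a private exogenous parent $U_V$. The other exogenous variables are hidden confounders with arbitrary distributions. In a structural causal model (SCM) conforming to $\mathcal G$, each $V$ is a measurable function of its parents, some of which it may ignore. We write $\operatorname{pa}(V)$ for the endogenous parents.

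The set $\mathbf V$ is partitioned into treatments $\mathbf X$, non-manipulative variables $\mathbf C$ and targets $\mathbf Y=\{Y_1,\dots,Y_m\}$. Targets may have children. All endogenous variables take values in $[0,1]$.

**Smoothness.** The Hölder norm $\|g\|_{C^\beta}$ is the largest of the following: the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constants with exponent $\beta-\lceil\beta\rceil+1$ of the derivatives of order $\lceil\beta\rceil-1$. Thus $\beta=1$ means Lipschitz.

**Definition 2.1** (Smooth noisy SCM). For $\beta\ge1$ and $L>0$, the class $\mathbb M(\beta,L)$ consists of the SCMs conforming to $\mathcal G$ with the following property. For fixed values $\mathbf z$ of $\operatorname{pa}(V)$ and $\mathbf u$ of the confounders, the mechanism of each $V$ has a jointly measurable Lebesgue density $p_V(v\mid\mathbf z,\mathbf u)$, and $\|p_V(v\mid\cdot,\mathbf u)\|_{C^\beta}\le L$ for all $v,\mathbf u$.

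An example is truncated Gaussian noise around a uniformly smooth function of the parents.

**Interventions.** An intervention is a pair $a=(\mathbf S,\mathbf x)$ with $\mathbf S\subseteq\mathbf X$ and $\mathbf x\in[0,1]^{\mathbf S}$. Its outcome is $\boldsymbol\mu(a)=\mathbb E[\mathbf Y\mid\operatorname{do}(\mathbf S=\mathbf x)]$.

A vertex $A$ *reaches* $B$ *past* $\mathbf S$ if some directed path from $A$ to $B$ has all its vertices after the first outside $\mathbf S$. Paths of length zero are allowed. We set

$$e_{\mathbf S}(A)=\{i:\ A\text{ reaches }Y_i\text{ past }\mathbf S\},\qquad \mathbf R(\mathbf S)=\{V\in\mathbf V\setminus\mathbf S:\ e_{\mathbf S}(V)\ne\varnothing\}.$$

The *free region* $\mathbf R(\mathbf S)$ consists of the mechanisms that still influence the targets. It contains $\mathbf Y$, and the endogenous parents of its members lie in $\mathbf R(\mathbf S)\cup\mathbf S$.

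## 3 The Front Recovery Problem

Fix a non-empty collection $\mathcal S$ of admissible intervention sets, for instance all subsets of $\mathbf X$. Let $A$ be the set of outcomes of admissible interventions. Its Pareto front is the causal Pareto front of Bhatija et al. (2025). As in their work, the *local problem* of $\mathbf S$ is the minimization of $\boldsymbol\mu(\mathbf S,\cdot)$.

An algorithm knows $\mathcal G,\mathcal S,\beta$ and $L$. It performs at most $n$ admissible interventions, possibly adaptively and at random. Under *exact feedback* it observes $\boldsymbol\mu(a)$. Under *sampled feedback* it observes one fresh draw of $\mathbf Y$ under $a$. It then reports a non-empty list $Q$ of at most $N$ admissible interventions, each with a predicted outcome $\hat{\boldsymbol\mu}(a)$.

**Definition 3.1** (Minimax risk). For $\operatorname{ind}\in\{\operatorname{gap},\operatorname{eps}\}$, let

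$$\mathfrak R_{\operatorname{ind}}(n,N)=\inf_{\text{algorithms}}\ \sup_{\mathbb M(\beta,L)}\ \mathbb E\Big[\operatorname{ind}\big(A,\boldsymbol\mu(Q)\big)+\max_{a\in Q}\|\hat{\boldsymbol\mu}(a)-\boldsymbol\mu(a)\|_\infty\Big].$$

The second term requires the algorithm to know the trade-offs that it reports. It vanishes if the reported interventions have been evaluated exactly.

### 3.1 Three Parameters of a Local Problem

**Definition 3.2** (Fan-in). The *fan-in* of $\mathbf S$ is $d(\mathbf S)=\max_{V\in\mathbf R(\mathbf S)}|\operatorname{pa}(V)\cap\mathbf S|$.

**Definition 3.3** (Trade-off forest). A *trade-off forest* of $\mathbf S$ is a forest with vertices in $[m]$ whose edges are labelled by distinct members of $\mathbf S$. An edge labelled $X$ must have both ends in $e_{\mathbf S}(X)$. A *trade-off tree* is a connected trade-off forest. The *forest number* $r(\mathbf S)$ and the *tree number* $h(\mathbf S)$ are the largest numbers of edges in a trade-off forest and in a trade-off tree, respectively.

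Intuitively, an edge uses one variable to exchange one objective for another. We have $h(\mathbf S)\le r(\mathbf S)\le\min(|\mathbf S|,m-1)$, and $h(\mathbf S)=0$ implies $r(\mathbf S)=0$.

## 4 Solving the Front Recovery Problem

We first discard intervention sets that are never needed. We then learn the remaining local problems and cover their fronts. Proofs that are not given here are in the appendices.

### 4.1 Reducing the Search Space

The existing reductions cannot be used for hard interventions.

**Example.** Take $Y_1\leftarrow X\to Y_2$ with $X$ uniform and $\boldsymbol\mu(\{X\},x)=\frac13(1+x,\,2-x^2)$. The empty intervention has outcome $(1/2,5/9)$. To match it, one would need both $x\le1/2$ and $x^2\ge1/3$. So the empty set contributes to the front, although Proposition 4.4 of Bhatija et al. (2025) discards it. Elahi et al. (2026) also discard it, correctly in their setting, because they allow lotteries over values.

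We therefore use the following auxiliary notion. Condition (b) plays the role of the confounding conditions of Lee and Bareinboim (2018) and Elahi et al. (2026). Condition (a) removes the need for lotteries.

**Definition 4.1** (Superseded set). The set $\mathbf S'$ *supersedes* $\mathbf S$ if $\mathbf R(\mathbf S')\subsetneq\mathbf R(\mathbf S)$ and every $W\in\mathbf S'\cap\mathbf R(\mathbf S)$ satisfies:

- (a) $|e_{\mathbf S'}(W)|\le1$;
- (b) $e_{\mathbf S'}(U)\cap e_{\mathbf S'}(W)=\varnothing$ for every $U\in\mathbf U$ that reaches $W$ past $\mathbf S$.

Let $\mathcal S^*$ consist of the members of $\mathcal S$ that no member of $\mathcal S$ supersedes.

**Proposition 4.2.** *Every outcome attainable with $\mathcal S$ is weakly dominated by an outcome attainable with $\mathcal S^*$.*

### 4.2 The Minimax Rates

Let $d,h,r$ be the maxima of $d(\mathbf S),h(\mathbf S),r(\mathbf S)$ over $\mathcal S^*$. If $d=0$, every remaining local problem is constant, so we exclude this case. We use the convention $N^{-1/0}=0$.

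**Theorem 4.3.** *Let $d\ge1$, $\beta\ge1$ and $L\ge L_0(\mathcal G,\beta)$. Put $\alpha=\beta/d$ for exact feedback and $\alpha=\beta/(2\beta+d)$ for sampled feedback. For all $n\ge2$ and $N\ge2|\mathcal S|$,*

$$c\,\big(n^{-\alpha}+N^{-1/h}\big)\ \le\ \mathfrak R_{\operatorname{gap}}(n,N)\ \le\ C\,\big(n^{-\alpha}\log^Cn+N^{-1/h}\log^CN\big),$$

$$c\,\big(n^{-\alpha}+N^{-1/r}\big)\ \le\ \mathfrak R_{\operatorname{eps}}(n,N)\ \le\ C\,\big(n^{-\alpha}\log^Cn+N^{-1/r}\big).$$

*The upper bounds hold for every $L$ and are attained with non-adaptive interventions. The lower bounds remain true if exact feedback reveals the whole interventional distribution of $\mathbf V$ and sampled feedback reveals a draw of all of $\mathbf V$.*

Bhatija et al. (2025) use exact feedback and build the front from the evaluated interventions. In that protocol the theorem takes the following form.

**Corollary 4.4.** *Under the same assumptions, suppose that feedback is exact and that $Q$ consists of the $n$ evaluated interventions. Up to logarithmic factors, the minimax hypervolume gap is $n^{-1/\max(h,\,d/\beta)}$ and the minimax $\epsilon$-indicator is $n^{-1/\max(r,\,d/\beta)}$.*

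For the lower bounds, take $N=n$. For the upper bounds, spend half of the budget on learning and half on evaluating the reported list.

### 4.3 Learning the Local Problems

Given the confounders, an interventional density is a product of factors, each involving at most $d$ intervened variables. Sparse grids approximate such products well. Since the approximation is linear, its error bound survives integration over all unobserved variables.

**Proposition 4.5.** *Let $\mathbf S\in\mathcal S^*$ and $k=|\mathbf S|$. For each integer $q\ge1$ there is a linear operator $\mathcal A_q$ on continuous functions on $[0,1]^k$ that uses at most $(q+1)^k2^q$ fixed function values and has norm at most $Cq^C$. For every SCM in $\mathbb M(\beta,L)$, the function $\mathbf f=\boldsymbol\mu(\mathbf S,\cdot)$ satisfies*

$$\|f_i-\mathcal A_qf_i\|_\infty\le Cq^C2^{-\beta q/d}.$$

*Moreover, writing $e_v=e_{\mathbf S}(v)$ for $v\in\mathbf S$, there is a constant $\Lambda$ such that*

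$$|f_i(\mathbf x)-f_i(\mathbf x')|\le\Lambda\max_{v:\,i\in e_v}|x_v-x'_v|,\tag{2}$$

*where an empty maximum is zero.*

### 4.4 Covering the Local Fronts

In this subsection, $\mathbf f:[0,1]^k\to[0,1]^m$ is any function that satisfies (2) for some sets $e_1,\dots,e_k\subseteq[m]$. Trade-off forests, $h$ and $r$ refer to these sets, and constants depend only on $k,m,\Lambda$.

Given $I\subseteq[m]$ and a partition $\mathcal P$ of $[m]$, call a variable $v$ *crossing* if $e_v\cap I$ meets at least two blocks.

**Proposition 4.6.** *Let $I_1\supseteq\dots\supseteq I_J$ be non-empty subsets of $[m]$. There are partitions $\mathcal P_1,\dots,\mathcal P_J$ of $[m]$, each a coarsening of the previous one, with the following property. Let $Z_j$ be the set of crossing variables for $(I_j,\mathcal P_j)$, and let $p_j$ be the number of blocks of $\mathcal P_j$ that meet $I_j$. Then $I_j$ is covered by a trade-off forest with $p_j-|Z_j|$ components. In particular,*

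$$Z_1\supseteq\dots\supseteq Z_J\qquad\text{and}\qquad p_j-|Z_j|\ge\frac{|I_j|}{h+1}.\tag{3}$$

A single partition suffices for the $\epsilon$-indicator.

**Proposition 4.7.** *For every integer $D\ge1$, the image of $\mathbf f$ has a subset of at most $D^r$ points with $\epsilon$-indicator at most $(\Lambda+1)/D$.*

Hypervolume is more delicate, because different parts of the dominated region need different accuracies in different objectives. Let $K=\mathbf f([0,1]^k)^\uparrow$. Define the *depth* of $\mathbf y\in K$ and the volume of the *shallow region* by

$$\Phi(\mathbf y)=\max_{\mathbf x}\prod_{i=1}^m\big(y_i-f_i(\mathbf x)\big)_+,\qquad w(u)=\operatorname{vol}\{\mathbf y\in K:\ \Phi(\mathbf y)\le u\}.$$

If no new point improves the hypervolume by more than $u$, then every uncovered point has depth at most $u$. Hence $w$ controls greedy selection. The next theorem is the core of the paper, so we prove it here.

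**Theorem 4.8.** *If $\mathbf f$ satisfies (2), then $w(u)\le C\,u^{1/(h+1)}\log^{m-1}(2/u)$ for $0<u\le1$.*

*Proof.* The points of $K$ with depth zero meet each line parallel to $\mathbf 1$ at most once, so they form a null set. For every other $\mathbf y\in K$, fix a maximizer $\mathbf x(\mathbf y)$ in the definition of $\Phi$. Define the *profile* $\boldsymbol\ell\in\mathbb Z_{\ge0}^m$ of $\mathbf y$ by

$$2^{-\ell_i}<y_i-f_i(\mathbf x(\mathbf y))\le2^{1-\ell_i}.$$

Then

$$2^{-|\boldsymbol\ell|}<\Phi(\mathbf y)\le2^{m-|\boldsymbol\ell|}.\tag{4}$$

Let $K_{\boldsymbol\ell}$ be the set of points with profile $\boldsymbol\ell$. We show that its outer measure is at most $C2^{-|\boldsymbol\ell|/(h+1)}$. The theorem then follows by summing over $|\boldsymbol\ell|>\log(1/u)$, since at most $(t+1)^{m-1}$ profiles have $|\boldsymbol\ell|=t$.

*Step 1: records.* Let $0=t_0<t_1<\dots<t_J$ list zero and the distinct positive entries of $\boldsymbol\ell$, so that $J\le m$. Put $I_j=\{i:\ell_i\ge t_j\}=\{i:\ell_i>t_{j-1}\}$, and apply Proposition 4.6. Let $s_v$ be the largest $t_j$ with $v\in Z_j$, or zero if there is none. We note that

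$$\text{if }v\notin Z_j,\text{ then }e_v^*:=\{i\in e_v:\ell_i>s_v\}\text{ lies within one block of }\mathcal P_j.\tag{5}$$

Indeed, let $a\le j$ be the first index with $v\notin Z_a$. Then $s_v=t_{a-1}$ and $e_v^*=e_v\cap I_a$. This set lies within one block of $\mathcal P_a$, and hence within one block of $\mathcal P_j$.

Put $\theta=1/(2\Lambda+2)$. The *cell at level $t$* of a number $z$ is $\lfloor2^tz/\theta\rfloor$. For $0\le j\le J$, the *$j$-th record* of $\mathbf y\in K_{\boldsymbol\ell}$ consists of

- the cell of each $y_i$ at level $\min(\ell_i,t_j)$, and
- the cell of each $x_v(\mathbf y)$ at level $\min(s_v,t_j)$.

The 0-th record has at most $C$ possible values. Write $D_j=2^{t_j-t_{j-1}}$. We claim that, given record $j-1$, record $j$ has at most

$$C\,D_j^{\,|Z_j|+|I_j|-p_j}\tag{6}$$

possible values. Only the cells of $x_v$ with $v\in Z_j$ and of $y_i$ with $i\in I_j$ are refined. The former can be refined in at most $D_j^{|Z_j|}$ ways. Fix one of these refinements, and let $\Omega$ be the set of points of $K_{\boldsymbol\ell}$ consistent with it and with record $j-1$.

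*Step 2: an exchange argument.* Let $P\in\mathcal P_j$ meet $I_j$. We show that no $\mathbf y,\mathbf y'\in\Omega$ satisfy

$$y_i\ge y_i'+4^m2^{-t_j}\qquad\text{for all }i\in P\cap I_j.\tag{7}$$

Suppose they do. Put $\mathbf x=\mathbf x(\mathbf y)$ and $\mathbf x'=\mathbf x(\mathbf y')$, so that $|x_v-x'_v|\le\theta2^{-\min(s_v,t_j)}$ for all $v$. Let

$$E=\{v\notin Z_j:\ e_v^*\cap P\ne\varnothing\},$$

and let $\mathbf x''$ agree with $\mathbf x'$ on $E$ and with $\mathbf x$ elsewhere. We bound each $y_i-f_i(\mathbf x'')$ from below.

First let $i\notin P$. If $v\in E$ and $i\in e_v$, then $i\notin e_v^*$ by (5). Thus $\ell_i\le s_v<t_j$ and $|x_v-x'_v|\le\theta2^{-\ell_i}$. Comparing $\mathbf x''$ with $\mathbf x$ through (2) gives

$$y_i-f_i(\mathbf x'')\ge(1-\Lambda\theta)2^{-\ell_i}\ge\tfrac12\,2^{-\ell_i}.$$

Now let $i\in P$. If $v\notin E$ and $i\in e_v$, then either $v\in Z_j$ or $\ell_i\le s_v<t_j$. In both cases $|x_v-x'_v|\le\theta2^{-\min(\ell_i,t_j)}$. Comparing $\mathbf x''$ with $\mathbf x'$ gives

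$$f_i(\mathbf x'')\le f_i(\mathbf x')+\Lambda\theta2^{-\min(\ell_i,t_j)}.$$

For $i\in P\setminus I_j$, the common record gives $|y_i-y'_i|\le\theta2^{-\ell_i}$. Therefore

$$y_i-f_i(\mathbf x'')\ge(1-\theta-\Lambda\theta)2^{-\ell_i}=\tfrac12\,2^{-\ell_i}.$$

For $i\in P\cap I_j$, inequality (7) gives

$$y_i-f_i(\mathbf x'')\ge(4^m-1)2^{-t_j}\ge(4^m-1)2^{-\ell_i}.$$

The last case occurs at least once. Multiplying the bounds, we obtain

$$\Phi(\mathbf y)\ge(4^m-1)\,2^{1-m}\,2^{-|\boldsymbol\ell|}>2^{m-|\boldsymbol\ell|},$$

which contradicts (4).

*Step 3: counting.* Let $b=|P\cap I_j|$. For $\mathbf y\in\Omega$, the level-$t_j$ cells of $(y_i)_{i\in P\cap I_j}$ form a point of a fixed $b$-dimensional integer cube of side $D_j$. This cube is covered by at most $bD_j^{b-1}$ lines parallel to $\mathbf 1$. By Step 2, at most $4^m/\theta+2$ points occur on each line. Multiplying over the $p_j$ blocks that meet $I_j$ proves (6).

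We have $\sum_j(t_j-t_{j-1})|I_j|=|\boldsymbol\ell|$. By (3) and (6), the last record therefore has at most

$$C\prod_{j=1}^JD_j^{\,|I_j|-|I_j|/(h+1)}=C\,2^{|\boldsymbol\ell|-|\boldsymbol\ell|/(h+1)}$$

possible values. Each value confines $\mathbf y$ to a box of volume at most $2^{-|\boldsymbol\ell|}$. This gives the bound on $K_{\boldsymbol\ell}$. $\square$

### 4.5 Algorithm

We return to the causal setting, where $h$ and $r$ are the maxima over $\mathcal S^*$.

> **Algorithm 1** (Sparse-grid front selection)
>
> 1. Compute $\mathcal S^*$.
> 2. Choose the largest $q$ for which the grids of Proposition 4.5, over all $\mathbf S\in\mathcal S^*$, have at most $n$ points (exact feedback) or $n^{d/(2\beta+d)}$ points (sampled feedback). Evaluate every grid point. With sampled feedback, divide the budget equally among the points and average.
> 3. Apply $\mathcal A_q$ to these values and clip to $[0,1]$. This gives surrogates $\hat{\boldsymbol\mu}(\mathbf S,\cdot)$.
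> 4. *For the hypervolume gap with $h\ge1$:* start each local list $Q_{\mathbf S}$ with one arbitrary intervention on $\mathbf S$. Add a maximizer of (8) to its local list, and repeat until the lists hold $N$ entries in total.
> 5. *Otherwise:* let each $Q_{\mathbf S}$ consist of $\lfloor N/|\mathcal S^*|\rfloor$ interventions that minimize the $\epsilon$-indicator of the surrogate local problem.
> 6. Report $Q=\bigcup_{\mathbf S} Q_{\mathbf S}$ with the surrogate values as predictions.

**Acquisition function.** Step 4 uses the relative hypervolume improvement of Bhatija et al. (2025), with batch size one:

$$\operatorname{RHVI}(\mathbf S,\mathbf x)=\frac{\mathcal H\big(\hat{\boldsymbol\mu}(Q_{\mathbf S})\cup\{\hat{\boldsymbol\mu}(\mathbf S,\mathbf x)\}\big)-\mathcal H\big(\hat{\boldsymbol\mu}(Q_{\mathbf S})\big)}{\mathcal H\big(\hat{\boldsymbol\mu}(Q_{\mathbf S})\big)}.\tag{8}$$

**Proposition 4.9.** *Let $\xi$ be the largest uniform error of the surrogates, and let $N\ge2|\mathcal S|$. Step 4 yields a hypervolume gap of at most $C\xi+CN^{-1/h}\log^CN$. Step 5 yields an $\epsilon$-indicator of at most $4\xi+CN^{-1/r}$.*

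*Proof of the upper bounds in Theorem 4.3.* Bounded values of $n$ are absorbed by $C$. With exact feedback, $2^q\ge cn/\log^Cn$, so Proposition 4.5 gives $\xi\le Cn^{-\beta/d}\log^Cn$.

With sampled feedback, the approximation error is at most $Cn^{-\alpha}\log^Cn$ for the same reason. Each grid point receives at least $\lfloor n^{2\alpha}\rfloor$ samples. By Hoeffding's inequality and a union bound, the largest error of the averages has expectation at most $Cn^{-\alpha}\sqrt{\log n}$. The operator $\mathcal A_q$ amplifies this error by at most $C\log^Cn$.

In both cases $\mathbb E\xi\le Cn^{-\alpha}\log^Cn$. The prediction error is at most $\xi$, so Proposition 4.9 gives the claim. If $h=0$, then $r=0$, and we use Step 5 together with (1). $\square$

The lower bounds are proved in Appendix E.

## 5 Examples

We describe the rates of Corollary 4.4, up to logarithmic factors. All intervention sets are admissible unless stated otherwise. A set whose free region is $\mathbf Y$ is never superseded.

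**Two targets.** The SYNTHETIC-2 graph of Bhatija et al. (2025) is $X_4\to X_1\to Y_1\leftarrow X_2\to Y_2\leftarrow X_3$, with $X_4$ and $Y_1$ confounded. Here $d=2$ and $h=r=1$, all attained by $\{X_1,X_2,X_3\}$. Over our model class on this graph, both errors decay as $n^{-\min(1,\beta/2)}$.

**A common policy.** Consider $k\ge2$ units, each with one treatment that acts directly on two targets. One further treatment acts directly on the first target of every unit. A trade-off forest can use each unit's own edge and one edge between two units. Thus $d=2$, $h=3$ and $r=k+1$. The front can have dimension $k+1$, and the $\epsilon$-indicator decays as $n^{-1/(k+1)}$. The hypervolume gap decays as $n^{-1/3}$ for every $k$, whereas the general bound for $2k$ objectives is $n^{-1/(2k-1)}$.

**Confounding.** Let $X_1,\dots,X_k$ be the parents of a treatment $W$, which is the only endogenous parent of a single target. Then $d=1$, because $\{W\}$ supersedes every set that omits $W$. A confounder between $W$ and the target puts $\{X_1,\dots,X_k\}$ into $\mathcal S^*$. The rate then drops from $n^{-\beta}$ to $n^{-\beta/k}$.

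**The role of noise.** The assumption of conditional densities cannot be dropped. Take $\mathcal S=\{\mathbf X\}$ and the deterministic Lipschitz chain

$$C_1=|X_1-x_1^*|,\qquad C_j=\max\big(C_{j-1},|X_j-x_j^*|\big),\qquad Y_1=\min(C_k,\delta).$$

The fan-in is one. Yet the outcome is constant outside a cube of side $2\delta$, so finding an unknown $\mathbf x^*$ takes order $\delta^{-k}$ evaluations. With smooth noisy mechanisms, the same graph has rate $n^{-\beta}$ for every $k$.

## 6 Conclusion

For bounded variables and smooth noisy mechanisms, three graph parameters determine the minimax exponents of MO-CBO. The fan-in determines how many interventions are needed to learn the system. The forest number determines how many must be reported to approximate every trade-off. The tree number determines how many must be reported to capture the hypervolume. Because the last two can be far apart, rapid convergence in hypervolume does not imply rapid coverage of the front.

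The graph is fixed throughout, and our constants and logarithmic powers grow with its size. We have not determined the optimal logarithmic factors. We also count interventions rather than computation, and the selection steps solve global optimization problems on the surrogates. It remains to be seen whether Gaussian process surrogates attain the same rates, and what the exponents are for deterministic mechanisms.

## References

- Aglietti, V., Lu, X., Paleyes, A., and González, J. Causal Bayesian optimization. *AISTATS*, 2020.
- Bárány, I. and Larman, D. G. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.
- Barthelmann, V., Novak, E., and Ritter, K. High dimensional polynomial interpolation on sparse grids. *Adv. Comput. Math.*, 12, 2000.
- Bhatija, S., Zuercher, P.-D., Thumm, J., and Bohné, T. Multi-objective causal Bayesian optimization. *ICML*, 2025. arXiv:2502.14755.
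- Bull, A. D. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.
- Elahi, M. Q., Ghasemi, M., and Kocaoglu, M. Multi-objective causal bandits: Minimal intervention space and policy-level learning. arXiv:2611.19634, 2026.
- Frank, A., Király, T., and Kriesell, M. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Appl. Math.*, 131, 2003.
- Golovin, D. and Zhang, Q. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.
- Lee, S. and Bareinboim, E. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.
- Lorea, M. Hypergraphes et matroïdes. *Cahiers Centre Études Rech. Opér.*, 17, 1975.
- Lorentz, G. G. *Approximation of Functions*. Holt, Rinehart and Winston, 1966.
- Lovász, L. A generalization of Kőnig's theorem. *Acta Math. Acad. Sci. Hungar.*, 21, 1970.
- Marescaux, E. and Auger, A. Multiobjective hypervolume-based ISOOMOO algorithms converge with at least sublinear speed to the entire Pareto front. Preprint, 2021.
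- Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- Rivlin, T. J. *The Chebyshev Polynomials*. Wiley, 1974.
- Scarlett, J., Bogunovic, I., and Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 2020.
- Smolyak, S. A. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 4, 1963.
- Sussex, S., Makarova, A., and Krause, A. Model-based causal Bayesian optimization. *ICLR*, 2023.
- Zhang, H. and Lu, Q. Causal Bayesian optimization with mechanism-adaptive kernel ensembles. arXiv:2612.21483, 2026.
- Zhang, Q. Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*, 2024.

## A Reducing the Search Space

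*Proof of Proposition 4.2.* We use induction on $|\mathbf R(\mathbf S)|$. It suffices to show that if $\mathbf S'$ supersedes $\mathbf S$, then every $(\mathbf S,\mathbf x)$ is weakly dominated by an intervention on $\mathbf S'$. Put

$$\mathbf B_i=\{W\in\mathbf S'\cap\mathbf R(\mathbf S):\ i\in e_{\mathbf S'}(W)\},\qquad \mathbf U_i=\{U\in\mathbf U:\ i\in e_{\mathbf S'}(U)\}.$$

By (a), the sets $\mathbf B_i$ are pairwise disjoint.

An endogenous parent of $\mathbf R(\mathbf S')$ that is not in $\mathbf R(\mathbf S')$ belongs to $\mathbf S'$. Since $\mathbf R(\mathbf S')\subseteq\mathbf R(\mathbf S)$, it also belongs to $\mathbf S\cup\mathbf R(\mathbf S)$. Neither intervention alters the equations of $\mathbf R(\mathbf S')$. Composing these equations, with $\mathbf S\cap\mathbf S'$ held at its values in $\mathbf x$, gives $Y_i=g_i(\mathbf B_i,\mathbf U_i)$. The function $g_i$ is the same under both interventions.

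Under $\operatorname{do}(\mathbf S=\mathbf x)$, the vector $\mathbf B_i$ is a function of the exogenous variables that reach it past $\mathbf S$. By (b), none of these belongs to $\mathbf U_i$. Hence $\mathbf B_i$ and $\mathbf U_i$ are independent, and $\mu_i(\mathbf S,\mathbf x)$ is an average of $\mathbb E\,g_i(\mathbf b,\mathbf U_i)$ over values $\mathbf b$. Choose a value $\mathbf b_i$ at which this expectation is at most its average.

Now set each $\mathbf B_i$ to $\mathbf b_i$, keep the values of $\mathbf S\cap\mathbf S'$, and set the rest of $\mathbf S'$ arbitrarily. This intervention weakly dominates $(\mathbf S,\mathbf x)$. $\square$

## B Learning the Local Problems

We use two classical facts.

- **Jackson's theorem** (Lorentz, 1966). Let $g$ be a function on $[0,1]^d$ with $\|g\|_{C^\beta}\le L$, and let $j\ge1$. Some polynomial of degree at most $j$ in each variable is uniformly within $C(\beta,d)Lj^{-\beta}$ of $g$.
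- **Chebyshev interpolation** (Rivlin, 1974). Polynomial interpolation at $j$ Chebyshev nodes has operator norm at most $1+\frac2\pi\ln j$ in the supremum norm.

*Proof of Proposition 4.5.* For $k=0$ one function value suffices, so let $k\ge1$.

*The operator.* Let $\mathcal I_\ell$ be interpolation at $2^\ell$ Chebyshev nodes of $[0,1]$, and put $\mathcal I_{-1}=0$. Define

$$\mathcal A_q=\sum_{\boldsymbol\ell\in\mathbb Z_{\ge0}^k,\ |\boldsymbol\ell|\le q}\ \bigotimes_{v}\big(\mathcal I_{\ell_v}-\mathcal I_{\ell_v-1}\big).$$

It uses at most $(q+1)^k$ tensor grids, each with at most $2^q$ points. Its norm is at most $(q+1)^k(2q+2)^k$.

The operator reproduces every polynomial whose degree in each $x_v$ is below $2^{a_v}$, provided that $|\mathbf a|\le q$. Indeed, the terms with $\boldsymbol\ell\not\le\mathbf a$ vanish on such a polynomial, and the other terms telescope to $\bigotimes_v\mathcal I_{a_v}$.

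*Factorization.* Let $\mathbf R=\mathbf R(\mathbf S)$ and $\rho=|\mathbf R|$. Conditioning on the confounders gives

$$f_i(\mathbf x)=\iint y_i\prod_{V\in\mathbf R}p_V\big(z_V\mid(\mathbf z,\mathbf x)_{\operatorname{pa}(V)},\mathbf u\big)\,d\mathbf z\,dP(\mathbf u),$$

where $\mathbf z\in[0,1]^{\mathbf R}$ and $y_i=z_{Y_i}$. For fixed $(\mathbf z,\mathbf u)$, each factor is a function $g_V(\mathbf x)$ of at most $d$ coordinates, with Hölder norm at most $L$. The product is therefore Lipschitz with a uniform constant, and so is $f_i$. Since $f_i$ depends only on the coordinates $v$ with $i\in e_v$, this proves (2).

The operator $\mathcal A_q$ uses finitely many function values, so it commutes with the integral. It remains to bound its error on a single product $\prod_Vg_V$.

*Approximating a product.* By Jackson's theorem, $g_V=\sum_{j\ge0}g_{V,j}$. Here $g_{V,j}$ is a polynomial in the variables of $g_V$, of degree at most $2^j$ in each, and $\|g_{V,j}\|_\infty\le C2^{-\beta j}$. Expand the product into the terms $\prod_Vg_{V,j_V}$, indexed by $\mathbf j\in\mathbb Z_{\ge0}^{\mathbf R}$. Each term has norm at most $C2^{-\beta|\mathbf j|}$.

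Let $\kappa_v$ be the largest $j_V$ over the children $V\in\mathbf R$ of $v$, or zero if there are none. The degree of the term in $x_v$ is at most $\rho2^{\kappa_v}<2^{\kappa_v+\rho}$. Each $V$ has at most $d$ parents in $\mathbf S$, so $\sum_v\kappa_v\le d|\mathbf j|$. Hence $\mathcal A_q$ reproduces every term with $d|\mathbf j|+k\rho\le q$.

The norms of the remaining terms sum to at most $Cq^\rho2^{-\beta q/d}$. Multiplying by $1+\|\mathcal A_q\|$ finishes the proof. $\square$

## C Covering the Local Fronts

Call a finite family of sets *sparse* if any $j\ge1$ of its members have a union of size at least $j+1$. We use the following theorem of Lovász (1970): *from each member of a sparse family one can choose a pair of elements so that the chosen pairs are distinct and form a forest.*

*Proof of Proposition 4.6.* Start from the partition into singletons, and treat $I_1,\dots,I_J$ in order. We maintain two invariants:

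- every block is the vertex set of a trade-off tree;
- the labels of all these trees are distinct, and none of them is crossing.

Shrinking $I$ or merging blocks never creates a crossing variable. In particular, passing from $I_{j-1}$ to $I_j$ preserves the invariants.

At stage $j$, associate with each crossing variable $v$ the set $\bar e_v$ of blocks that meet $e_v\cap I_j$. Suppose that this family is not sparse, and let $Z$ index a minimal non-sparse subfamily. Then $|Z|\ge2$, and its union contains at most $|Z|$ blocks. Deleting one member leaves a sparse family with $|Z|-1$ members. Its union contains at least $|Z|$ blocks, so both unions consist of the same $|Z|$ blocks. By Lovász's theorem, the smaller family yields a spanning tree on these blocks.

For an edge of this tree labelled $v$, choose an element of $e_v\cap I_j$ in each of its two blocks. The resulting edges join the trees of the blocks into one trade-off tree. Merge these blocks. No variable of $Z$ is crossing any more, so the invariants hold.

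Repeat until the family is sparse, and call the resulting partition $\mathcal P_j$. Lovász's theorem now gives a forest with $|Z_j|$ edges on the $p_j$ blocks that meet $I_j$. Joining the trees of these blocks in the same way gives a trade-off forest that covers $I_j$ and has $p_j-|Z_j|$ components. Each component has at most $h+1$ vertices, which proves (3). $\square$

*Proof of Proposition 4.7.* Apply Proposition 4.6 with $J=1$ and $I_1=[m]$. The resulting forest has $m-p_1+|Z_1|$ edges, so this number is at most $r$.

Restrict each variable of $Z_1$ to the midpoints of $D$ equal subintervals. By (2), this costs at most $\Lambda/D$ in each objective. Once these variables are fixed, the objectives of different blocks depend on disjoint sets of variables.

Within a block $P$, single out one objective. Cover the range of the others by $D^{|P|-1}$ closed cubes of side $1/D$. For each cube that is attained, keep a point that minimizes the chosen objective within that cube. This costs at most a further $1/D$ in each objective. Taking all combinations across blocks gives at most $D^{|Z_1|+m-p_1}\le D^r$ points. $\square$

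## D Analysis of the Selection Steps

*Proof of Proposition 4.9.* By Proposition 4.2, only the sets in $\mathcal S^*$ matter.

*(Step 5.)* Replacing true outcomes by surrogate outcomes, or conversely, changes a local $\epsilon$-indicator by at most $2\xi$. So the chosen list is within $4\xi$ of the best list of its size, and Proposition 4.7 gives the bound. If $r=0$, let $D\to\infty$.

*(Step 4.)* Fix $\mathbf S\in\mathcal S^*$, and put $\mathbf f=\boldsymbol\mu(\mathbf S,\cdot)$ and $\hat{\mathbf f}=\hat{\boldsymbol\mu}(\mathbf S,\cdot)$. Let $K$ and $\hat K$ be the regions dominated by their images. Let $B=\hat{\boldsymbol\mu}(Q_{\mathbf S})^\uparrow$ and $g_{\mathbf S}=\operatorname{vol}(\hat K\setminus B)$. Suppose that no point improves $\mathcal H(\hat{\boldsymbol\mu}(Q_{\mathbf S}))$ by more than $u$. We claim that $g_{\mathbf S}\le C\xi+w(u)$.

Let $\mathbf y\in\hat K\setminus B$. By (1), outside a set of volume $C\xi$ we have $\mathbf y-2\xi\mathbf 1\in\hat K$, and hence $\mathbf y-\xi\mathbf 1\in K$. Suppose that $\Phi(\mathbf y-\xi\mathbf 1)>u$, with maximizer $\mathbf x$. The box between $\mathbf f(\mathbf x)+\xi\mathbf 1$ and $\mathbf y$ then has volume greater than $u$. It is dominated by $\hat{\mathbf f}(\mathbf x)$, and it is disjoint from $B$ because $\mathbf y\notin B$. This contradicts the choice of $u$ and proves the claim.

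Let $G=\sum_{\mathbf S}g_{\mathbf S}$, and let $u$ now be the largest improvement available in any local problem. By Theorem 4.8, there are constants $C_1,C_2$ such that, for every integer $j\ge0$,

$$u\le2^{-j}\quad\Longrightarrow\quad G\le C_1\xi+C_2(j+1)^{m-1}2^{-j/(h+1)}.\tag{9}$$

The denominators in (8) lie in $[1,2^m]$. Each greedy step therefore reduces $G$ by at least $2^{-m}u$.

Assume that $G>C_1\xi$ at the end of the run, since otherwise $G$ already satisfies the required bound. At most $C$ steps have $u>1$. By (9), at most $C(j+1)^{m-1}2^{jh/(h+1)}$ steps have $2^{-j-1}<u\le2^{-j}$. So at most $C_3(j+1)^m2^{jh/(h+1)}$ steps have $u>2^{-j}$, for a constant $C_3$.

Take the largest $j$ for which this number is below $N/2$. If there is none, then $N$ is bounded and the claim is trivial. At least $N/2$ steps are made, so one of them has $u\le2^{-j}$. By (9) and the choice of $j$, the final value satisfies

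$$G\le C_1\xi+CN^{-1/h}\log^CN.$$

Finally, (1) shows that both $K\setminus\hat K$ and $B\setminus\boldsymbol\mu(Q_{\mathbf S})^\uparrow$ have volume at most $C\xi$. Summing over $\mathcal S^*$, the true gap is at most $G+C\xi$. $\square$

## E Lower Bounds

### E.1 A Family of Hard Models

Fix $\mathbf S\in\mathcal S^*$ and put $\mathbf R=\mathbf R(\mathbf S)$. Let $\mathbf S_0\subseteq\mathbf S$ consist of the endogenous parents of $\mathbf R$ that lie outside $\mathbf R$. Every $\mathbf S'$ with $\mathbf R(\mathbf S')=\mathbf R$ contains $\mathbf S_0$ and is disjoint from $\mathbf R$.

A *channel* is a directed path in $\mathbf R$ from a vertex $V$ to a target, possibly of length zero, together with a function

$$\pi:[0,1]^{\operatorname{pa}(V)\cap\mathbf S}\to[1/4,3/4],\qquad\|\pi\|_{C^\beta}\le1.$$

Given a list of channels, let $F_i(\mathbf x)$ be the sum of $\pi(\mathbf x)$ over the channels that end at $Y_i$.

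**Proposition E.1.** *There are constants $0<\eta\le\gamma$ and a vector $\mathbf b$, depending only on $\mathcal G$ and $\mathbf S$, and a constant $L_0(\mathcal G,\beta)$ with the following property. For any list of at most $2m$ channels there is an SCM in $\mathbb M(\beta,L_0)$ such that, with $\mathbf z(\mathbf x)=\mathbf b+\eta\mathbf F(\mathbf x)$:*

1. *$z_i(\mathbf x)\le0.3-\gamma$ for all $i$ and $\mathbf x$.*
2. *If $\mathbf R(\mathbf S')=\mathbf R$, then $\boldsymbol\mu(\mathbf S',\mathbf x)\ge\mathbf z(\mathbf x)$. Equality holds when all coordinates in $\mathbf S_0$ are at least $1/2$.*
3. *If $\mathbf S'\in\mathcal S$ and $\mathbf R(\mathbf S')\ne\mathbf R$, then $\max_i\mu_i(\mathbf S',\mathbf x)\ge0.3$ for all $\mathbf x$.*

*Proof.* Put $\gamma=(m+1)^{-|\mathbf U|}/10$ and $\eta=\gamma/(2m)$. Every variable outside $\mathbf R$ ignores its parents and has a fixed smooth density supported in $[0,1/4]$.

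*States.* Every exogenous variable carries an independent uniform *colour* in $\{0,\dots,m\}$. The private noise $U_V$ also supplies all further independent randomness used by $V$. The *sources* of $V\in\mathbf R$ are the exogenous variables that reach it past $\mathbf S$. A *state* of $V$ is either the alarm $\bot$, or a colouring of its sources together with one bit for each channel through $V$.

*Encoding.* Give each state $\sigma$ of $V$ a smooth density $q_\sigma$ on $[0,1]$, with pairwise disjoint compact supports. For $V=Y_i$ we prescribe the mean of $q_\sigma$:

- The alarm has mean $0.9$.
- Any other state has base mean $0.1$ if all its colours equal $i$, and base mean $0.3$ otherwise. To this we add $\eta$ times the sum of the bits of the channels that end at $Y_i$.

Each such mean is obtained by mixing a narrow bump in $(0,0.1)$ with a narrow bump in $(0.9,1)$. All non-alarm means lie in $[0.1,0.4]$.

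*Reading.* For the states of each variable in $\mathbf R$, choose smooth functions $\chi_\sigma:[0,1]\to[0,1]$ with disjoint supports, such that $\chi_\sigma=1$ on the support of $q_\sigma$. A child reads the value $t$ of such a parent as state $\sigma$ with probability $\chi_\sigma(t)$, and as $\bot$ with the remaining probability. Thus naturally produced values are read correctly, and any fixed value has at most one non-alarm reading.

A parent in $\mathbf S_0$ with value $t$ is read as $\bot$ with probability $1-\chi(t)$. Here $\chi:[0,1]\to[0,1]$ is smooth, zero on $[0,1/4]$ and one on $[1/2,1]$.

*Mechanisms.* A variable $V\in\mathbf R$ reads its endogenous parents and sees the colours of its exogenous parents. It takes state $\bot$ if a reading is $\bot$, or if it receives two different colours for one source. Otherwise it records the colours that it receives. It copies each incoming channel bit from its predecessor on that channel. For a channel that starts at $V$, it draws a new bit with success probability $\pi$, evaluated at the values of its parents in $\mathbf S$. Finally, it draws its value from the density of its state.

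The resulting conditional density is a finite sum of products of the functions $q_\sigma,\chi_\sigma,\chi,\pi$, with bounded coefficients. There are finitely many choices of $\mathbf S$ and of the channel paths. So the Hölder norms are bounded by some $L_0(\mathcal G,\beta)$.

*Claims 1 and 2.* Let $b_i=0.3-0.2(m+1)^{-\nu_i}$, where $\nu_i$ is the number of sources of $Y_i$. Then $b_i\le0.3-2\gamma$ and $\eta F_i\le\gamma$, which proves claim 1.

Let $\mathbf R(\mathbf S')=\mathbf R$. If all coordinates in $\mathbf S_0$ are at least $1/2$, no alarm occurs. Every state then holds the true colours, and the mean of $Y_i$ is $z_i(\mathbf x)$. For general $\mathbf x$, couple the system with a copy that uses the same colours and bits but never reads $\mathbf S_0$ as $\bot$. The copy has mean $\mathbf z(\mathbf x)$. Each true state equals the copy's state or $\bot$, and an alarm only raises a target's mean. This proves claim 2.

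*Claim 3.* Write $\mathbf R'=\mathbf R(\mathbf S')$. Suppose first that $\mathbf R'\not\subseteq\mathbf R$. Take a path in $\mathbf R'$ from a vertex outside $\mathbf R$ to a target. Its last vertex outside $\mathbf R$ lies in $\mathbf S_0$ and is not intervened upon. Its value is at most $1/4$, so it is read as $\bot$. The alarm propagates to the target, whose mean is $0.9$.

Otherwise $\mathbf R'\subsetneq\mathbf R$. Since $\mathbf S'$ does not supersede $\mathbf S$, some $W\in\mathbf S'\cap\mathbf R$ violates (a) or (b). In both cases $e_{\mathbf S'}(W)\ne\varnothing$. If the value assigned to $W$ has no non-alarm reading, the targets indexed by $e_{\mathbf S'}(W)$ have mean $0.9$. So let $\sigma$ be its unique non-alarm reading. For $i\in e_{\mathbf S'}(W)$, the state of $Y_i$ either is $\bot$ or extends the colouring of $\sigma$.

If (a) fails, some $i\in e_{\mathbf S'}(W)$ differs from the colour that $\sigma$ assigns to $U_W$. Then $Y_i$ never has base mean $0.1$, so $\mu_i\ge0.3$.

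If (b) fails, a source $U$ of $W$ reaches $Y_i$ past $\mathbf S'$ for some $i\in e_{\mathbf S'}(W)$. A non-alarm state of $Y_i$ must then agree both with the true colour of $U$ and with its colour in $\sigma$. These coincide with probability $1/(m+1)\le1/2$. Hence $\mu_i\ge(0.9+0.1)/2>0.3$. $\square$

### E.2 The Number of Reported Interventions

Given a trade-off forest of $\mathbf S$, create two channels for each edge $\{i,j\}$ with label $X$. They follow paths past $\mathbf S$ from $X$ to $Y_i$ and to $Y_j$, with $X$ itself removed. Their functions are $1/4+x_X/2$ and $3/4-x_X/2$.

Apply Proposition E.1. On every component of the forest, the sum of the $z_i(\mathbf x)$ does not depend on $\mathbf x$. The signed incidence vectors of the edges of a forest are linearly independent. So the attainable set $\Pi=\mathbf z([1/2,1]^{\mathbf S_0})$ is a parallelepiped whose dimension is the number of edges. Both arguments below apply to every list of at most $N$ interventions.

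**The $\epsilon$-indicator, $r\ge1$.** Use a set $\mathbf S\in\mathcal S^*$ and a forest with $r$ edges. Suppose that the list has $\epsilon$-indicator $s<\gamma$. For each $\mathbf z\in\Pi$, some reported intervention has outcome $\mathbf q\le\mathbf z+s\mathbf 1$. All coordinates of $\mathbf q$ are below $0.3$. Claims 2 and 3 therefore give $\sum_iq_i\ge\sum_iz_i$, and hence $\|\mathbf q-\mathbf z\|_\infty\le ms$. So $N$ cubes of radius $ms$ cover the $r$-dimensional set $\Pi$. This forces $s\ge cN^{-1/r}$.

**The hypervolume gap, $h\ge1$.** Use a set $\mathbf S\in\mathcal S^*$ and a tree with $h$ edges and vertex set $P$. Let $\Pi_P$ be the projection of $\Pi$ onto the coordinates in $P$. For $0<s<\gamma$, consider the slab

$$\Sigma=\big\{\mathbf y:\ \mathbf y_P\in\Pi_P+[0,s]\,\mathbf 1,\quad b_j\le y_j<0.3\ \text{ for }j\notin P\big\}.$$

It is dominated by $\Pi$, and its volume is at least $cs$.

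Suppose that an outcome $\mathbf q$ dominates some $\mathbf y\in\Sigma$. Then all coordinates of $\mathbf q$ are below $0.3$, and claims 2 and 3 give $\sum_{i\in P}(y_i-q_i)\le(h+1)s$. So each outcome dominates a part of $\Sigma$ of volume at most $((h+1)s)^{h+1}$. The gap is therefore at least

$$cs-N\big((h+1)s\big)^{h+1}.$$

Taking $s$ to be a small multiple of $N^{-1/h}$ gives a gap of at least $cN^{-1/h}$.

### E.3 The Number of Evaluations

Choose $\mathbf S\in\mathcal S^*$ and a vertex $V\in\mathbf R(\mathbf S)$ with $d$ parents in $\mathbf S$. Use one channel from $V$ to a target $Y_i$.

Let $D\ge1$ be an integer and $\delta=1/(2D)$. Divide $[1/2,1]^d$ into $D^d$ cubes of side $\delta$, with lower corners $\mathbf x^j$. Let $\psi\ge0$ be smooth, with maximum one and compact support in $(0,1)^d$. Proposition E.1 gives models $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_{D^d}$ that differ only in the channel function:

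$$\pi_0=\tfrac12,\qquad\pi_j(\mathbf x)=\tfrac12-\kappa\delta^\beta\psi\big((\mathbf x-\mathbf x^j)/\delta\big).$$

For a small constant $\kappa>0$, all of these are valid channel functions.

*The models are hard to distinguish.* Say that an intervention *hits* cube $j$ if it sets all $d$ parents to a point in the interior of that cube. Natural values of these parents are at most $1/4$. So an intervention that does not hit cube $j$ gives $\mathbf V$ the same distribution in $\mathcal M_0$ and $\mathcal M_j$. For one that does, the Kullback–Leibler divergence is at most $C\delta^{2\beta}$. This follows from the chain rule and data processing, since only one Bernoulli parameter in $[1/4,3/4]$ changes, by at most $\kappa\delta^\beta$.

Fix an algorithm. Choose $j$ such that the expected number of hits of cube $j$ under $\mathcal M_0$ is at most $n/D^d$. Let $P_0$ and $P_j$ be the laws of the algorithm's run in the two models.

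- With exact feedback, the runs agree until the first hit. Their total variation distance is at most $n/D^d$.
- With sampled feedback, the chain rule and Pinsker's inequality bound this distance by $C(n\delta^{2\beta}/D^d)^{1/2}$.

We can therefore make the distance at most $1/2$ by taking $\delta$ of order $n^{-1/d}$ or $n^{-1/(2\beta+d)}$, respectively. In both cases $\Delta:=\eta\kappa\delta^\beta$ satisfies $cn^{-\alpha}\le\Delta\le\gamma$.

*A small loss distinguishes them.* In $\mathcal M_0$ the function $\mathbf z$ is a constant $\mathbf z^0$. In $\mathcal M_j$ one can attain $\mathbf z^0$ with its $i$-th coordinate lowered by $\Delta$. Let $\mathcal E$ be the event that the algorithm reports an intervention $a$ with free region $\mathbf R$ and prediction $\hat\mu_i(a)\le z_i^0-\Delta/4$.

In $\mathcal M_0$, claim 2 shows that the prediction error is at least $\Delta/4$ on $\mathcal E$.

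In $\mathcal M_j$, suppose that $\mathcal E$ fails and that the prediction error is below $\Delta/4$. Then every reported intervention has $\mu_i>z_i^0-\Delta/2$ or, by claim 3, has an outcome with a coordinate of at least $0.3$. So the $\epsilon$-indicator is at least $\Delta/2$. Moreover, the list dominates no point of the box

$$z_i^0-\Delta\le y_i\le z_i^0-\Delta/2,\qquad z_l^0\le y_l<0.3\quad(l\ne i).$$

This box is dominated by an attainable outcome and has volume at least $\gamma^{m-1}\Delta/2$.

Since $P_0(\mathcal E)+P_j(\mathcal E^c)\ge1/2$, one of the two models has expected loss at least $c\Delta\ge cn^{-\alpha}$, for either indicator. The argument allows the feedback to include all of $\mathbf V$. Together with Section E.2, this proves the lower bounds of Theorem 4.3. $\square$
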